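# MAXIMAL INCOHERENCE WITH THE DCT RULES OUT UNIVERSALITY FOR REAL MASKS IN HADAMARD COMPRESSIVE IMAGING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Golay mask gives the Hadamard transform coherence at most 2 with the one-dimensional DCT. Random signs give the weaker bound $\mathcal O(\sqrt{\log N})$, but they are universal: this bound holds for any fixed orthonormal basis. This paper shows that, for large $N=2^n$, real diagonal masks cannot offer both advantages. We construct one fast transform that has coherence at least $N^{1/1000}$ with every real mask attaining the Golay bound. A polynomial loss persists for every DCT bound below $\sqrt{3+\sqrt6}\approx2.334$, and every constant DCT bound forces coherence $\Omega(\sqrt{\log N\log\log N})$ with a suitable basis. For the standard Golay sequences, the best choice against the worst basis gives $N^{1/4+o(1)}$. A sufficiently large constant DCT bound allows any exponent $\varepsilon>0$.

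***Index Terms*—** Compressed sensing, Hadamard matrix, DCT, Golay sequence, universality.

## 1. INTRODUCTION

Many compressive imaging systems multiply an $N$-pixel signal $\mathbf x$ by a mask, apply a fast transform and keep $M$ coefficients. Their sampling operator is

$$\mathbf\Phi=\frac1{\sqrt M}\mathbf{RTD},\qquad \mathbf D=\operatorname{diag}(\mathbf d),\tag{1}$$

where $\mathbf T$ is the Fourier or Walsh–Hadamard transform (WHT) and $\mathbf R$ selects rows uniformly at random. The standard recovery guarantees depend on the coherence between $\mathbf{TD}$ and the sparsifying transform $\mathbf\Psi$.

Gan, Liu and Shen [1] showed that Golay masks give constant coherence with the DCT, and that some also do so with the block DCT and the Haar wavelet. This improves on random signs, at the cost of universality. They left open how to select the best Golay sequence.

Any one mask is trivially coherent with a basis built from it. The real question is whether the loss remains when the mask is random, or is selected after $\mathbf\Psi$ is known. In this paper, we show that it remains for Hadamard imaging with real masks. Our bases are fixed in advance, and each works against all masks satisfying the given DCT bound.

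Section 2 reviews the known bounds. Section 3 proves lower bounds for arbitrary real masks. Section 4 determines the exact exponent for standard Golay sequences and gives masks with smaller exponents. Section 5 concludes.

*Notations:* Let $N=2^n$. An index $t$ has binary digits $t_0,t_1,\dots$, and $w\cdot t=\sum_jw_jt_j$. The WHT is $\mathbf W(w,t)=(-1)^{w\cdot t}$, and $\mathbf F$ is the Fourier matrix with unimodular entries. We put $\mathbf H_2=2^{-1/2}\begin{bmatrix}1&1\\1&-1\end{bmatrix}$. The orthonormal Type-II DCT is

$$\mathbf C_N(0,t)=\frac1{\sqrt N},\qquad \mathbf C_N(k,t)=\sqrt{\frac2N}\cos\frac{\pi k(2t+1)}{2N}\quad(k\ge1).$$

The largest modulus of an entry of $\mathbf A$ is $\mu(\mathbf A)$, and

$$\mu(\mathbf d;\mathbf\Psi)=\mu(\mathbf W\operatorname{diag}(\mathbf d)\mathbf\Psi^T).$$

A *mask* of length $N$ is any real vector with $\|\mathbf d\|^2=N$. It need not be bipolar.

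## 2. REVIEW

For a $K$-sparse signal, the usual guarantees ask for $M$ of order $\mu^2(\mathbf{TD\Psi}^T)K$ times logarithmic factors. If $\mathbf d$ consists of independent random signs, then for each orthonormal $\mathbf\Psi$,

$$\mu(\mathbf{TD\Psi}^T)=\mathcal O(\sqrt{\log N})\tag{2}$$

with high probability [2, 3]. We call this property *universality*.

The *standard Golay sequences* [4] are

$$d(t)=(-1)^{\sum_{l=0}^{n-2}t_{\pi(l)}t_{\pi(l+1)}+v\cdot t+v'},\tag{3}$$

where $\pi$ is a permutation of the digits, $v\in\mathbb F_2^n$ and $v'\in\mathbb F_2$. All of them satisfy $\mu(\mathbf d;\mathbf C_N)\le2$ [1].

We will use two classical inequalities.

* *Sudakov's inequality* [5, Theorem 3.18]. Let $\mathcal K\subset\mathbb R^L$ be bounded and let $\mathbf g$ be a standard Gaussian vector. Then $\mathcal K$ has a Euclidean $\epsilon$-net with at most $\exp\big(C\epsilon^{-2}(\mathbb E\sup_{\mathbf a\in\mathcal K}\langle\mathbf g,\mathbf a\rangle)^2\big)$ points, where $C$ is absolute.
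* *Bonami's inequality* [6, Theorem 9.21]. A polynomial $f$ of degree $k$ in independent uniform signs satisfies $\|f\|_r\le(r-1)^{k/2}\|f\|_2$ for $r\ge2$. This extends to complex coefficients by the triangle inequality in $L^{r/2}$.

## 3. LOWER BOUNDS FOR HADAMARD COMPRESSIVE IMAGING

### 3.1. Main Result and Sparsifying Transform

**Definition 1.** *The multivariate peak of a mask of length $N$ is*

$$\rho(\mathbf d)=N^{-1/2}\max_{|z_0|=\dots=|z_{n-1}|=1}\Big|\sum_td(t)\prod_jz_j^{t_j}\Big|.$$

The function $(-1)^{w\cdot t}e^{i\theta t}$ has the form $\prod_jz_j^{t_j}$, so $\mu(\mathbf d;\mathbf C_N)\le\sqrt2\rho(\mathbf d)$. Golay-type recursions bound $\rho$ itself, as Section 4.2 illustrates.

**Theorem 1.** *Fix $\mu_0,\rho_0\ge1$. For each statement below and every sufficiently large $N=2^n$, there is a real orthonormal $\mathbf\Psi$ for which the statement holds for all masks $\mathbf d$.*

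*(a) If $\mu_0<\sqrt{3+\sqrt6}$ and $\mu(\mathbf d;\mathbf C_N)\le\mu_0$, then*

$$\mu(\mathbf d;\mathbf\Psi)\ge N^{c(\mu_0)},$$

*where $c(\mu_0)>0$ and one may take $c(2)=1/1000$. Here $\mathbf\Psi$ is explicit, does not depend on $\mu_0$, and can be applied in $\mathcal O(N\log N)$ operations.*

*(b) If $\mu(\mathbf d;\mathbf C_N)\le\mu_0$, then $\mu(\mathbf d;\mathbf\Psi)\ge(c/\mu_0)\sqrt{\log N\log\log N}$.*

*(c) If $\rho(\mathbf d)\le\rho_0$, then $\mu(\mathbf d;\mathbf\Psi)\ge N^{c/(\rho_0^2\log(2\rho_0))}$.*

*In (b) and (c), $c>0$ is an absolute constant.*

By (b), no random mask can have bounded DCT coherence with high probability and also be universal.

All three transforms are built by packing many short bases into one. Write $n=m+h$, $L=2^m$ and $t=t'+Lt''$ with $0\le t'<L$. Given real orthonormal $L\times L$ matrices $\mathbf B_\ell$ for $0\le\ell<2^h$, with repetitions allowed, define the orthonormal matrix

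$$\mathbf\Psi\big((\ell,k),t\big)=2^{-h/2}(-1)^{\ell\cdot t''}\mathbf B_\ell(k,t').\tag{4}$$

**Lemma 1.** *For every mask $\mathbf d$ of length $N$, there is a mask $\mathbf a$ of length $L$ such that*

$$\mu(\mathbf a;\mathbf C_L)\le\mu(\mathbf d;\mathbf C_N),\qquad\rho(\mathbf a)\le\rho(\mathbf d),\qquad\max_\ell\mu(\mathbf a;\mathbf B_\ell)\le\mu(\mathbf d;\mathbf\Psi).$$

*Proof.* For $0\le u<2^h$, put

$$a_u(t')=2^{-h/2}\sum_{t''}(-1)^{u\cdot t''}d(t'+Lt'').$$

Each $\mathbf a_u$ satisfies the three inequalities. The first follows from

$$\mathbf C_N(2^hk,t)=2^{-h/2}(-1)^{k_0t''_0}\mathbf C_L(k,t'),$$

since the sign can be absorbed into the row of $\mathbf W$. The second follows by taking $z_{m+j}=(-1)^{u_j}$. The third follows by using the rows of $\mathbf W$ whose top $h$ digits are $u\oplus\ell$.

By Parseval's identity, $\sum_u\|\mathbf a_u\|^2=N$. Hence some $\mathbf a_u$ has squared norm at least $L$, and we scale it down to a mask. □

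For part (a), take $m=\lfloor n/3\rfloor$. For subsets $S,J\subseteq\{0,\dots,m-1\}$, let

$$\mathbf B_{S,J}=\Big(\bigotimes_j\mathbf A_j\Big)\operatorname{diag}(\chi_J),\qquad\chi_J(t)=(-1)^{\lfloor\frac12\sum_{j\in J}t_j\rfloor}.\tag{5}$$

Here $\mathbf A_j$ acts on digit $j$, and equals $\mathbf I_2$ if $j\in S$ and $\mathbf H_2$ otherwise. There are $4^m\le2^h$ pairs $(S,J)$, so all these matrices fit into (4). The resulting transform consists of a WHT in $t''$, sign changes and partial WHTs in $t'$. It therefore costs $\mathcal O(N\log N)$ operations.

### 3.2. Coherence Analysis

The idea for (a) is that incoherence with the matrices (5) forces the fourth and sixth moments of the Hadamard–DCT entries to be nearly as large as Gaussian moments. Entries bounded by 2 cannot have such moments.

Fix a mask $\mathbf a$ of length $L$ and write $s_j(t)=2t_j-1$. Define

$$X=\sqrt{\frac2L}\sum_ta(t)(-1)^{w\cdot t}\cos\frac{\pi k(2t+1)}{2L},$$

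$$Y=\sqrt{\frac2L}\sum_ta(t)\cos\Big(\frac{\pi\omega}2+\sum_{j<m}s_j(t)\phi_j\Big).$$

The variables $w\in\mathbb F_2^m$, $k\in\{0,\dots,2L-1\}$, $\omega\in\{0,1,2,3\}$ and $\phi_j\in[0,2\pi)$ are independent and uniform.

Replacing $k$ by $2L-k$ only changes the sign of $X$, and $X=0$ at $k=L$. Thus $|X|\le\mu(\mathbf a;\mathbf C_L)$ for $k\ne0$, while $|X|\le\sqrt2\mu(\mathbf a;\mathbf C_L)$ for $k=0$.

**Lemma 2.** *For $q=1,2,3$, we have $\mathbb EX^{2q}=\mathbb EY^{2q}$. Moreover, $\mathbb EY^2=1$.*

*Proof.* Expand each cosine into two exponentials. Both moments become sums of $(2L)^{-q}\prod_la(t^{(l)})$ over certain tuples $(t^{(l)},e_l)_{l=1}^{2q}$ with $e_l=\pm1$. Put

$$\sigma_j=\sum_le_ls_j(t^{(l)})\quad(j<m),\qquad\sigma_m=\sum_le_l.$$

These are even integers of modulus at most 6. A tuple contributes to $\mathbb EY^{2q}$ exactly when

$$\sigma_0=\dots=\sigma_{m-1}=0,\qquad4\mid\sigma_m.\tag{6}$$

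For $X$, the average over $w$ requires $\prod_ls_j(t^{(l)})=1$ for every $j<m$. This is equivalent to $\sigma_j\equiv\sigma_m\pmod4$. Since $2t+1=L+\sum_js_j(t)2^j$, the average over $k$ requires

$$\sum_{j=0}^m\sigma_j2^j\equiv0\pmod{2^{m+2}}.$$

Condition (6) implies both requirements. Conversely, the second requirement gives $4\mid\sigma_0$, and the first then gives $\sigma_j\in\{0,\pm4\}$ for all $j$. If the first nonzero $\sigma_j$ had $j<m$, the sum would not be divisible by $2^{j+3}$, a contradiction. Hence (6) holds.

For $q=1$, (6) says that $e_2=-e_1$ and $t^{(1)}=t^{(2)}$. So $\mathbb EY^2=\|\mathbf a\|^2/L=1$. □

Put

$$U(\mathbf a)=\max_{S,J}\mu(\mathbf a;\mathbf B_{S,J}),\qquad\mathrm{KL}(\beta,p)=\beta\log_2\frac\beta p+(1-\beta)\log_2\frac{1-\beta}{1-p}.$$

**Lemma 3.** *Let $q\in\{2,3\}$ and $p=2^{1-q}$. Fix $\beta\in(p,1)$ and $\gamma>0$ with $(2q-2)\gamma<\mathrm{KL}(\beta,p)$. If $U(\mathbf a)\le2^{\gamma m}$, then every real monic polynomial $g$ of degree $q$ satisfies*

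$$2\binom{2q}q^{-1}\mathbb EY^{2q}\le\beta\,\mathbb Eg(Y)^2+o(1)$$

*as $m\to\infty$, uniformly in $\mathbf a$ and $g$.*

*Proof.* Write $U=U(\mathbf a)$. For a nonempty set $S$ of digits, expand

$$Y=\sum_{s\in\{\pm1\}^S}Y_{S,s}\exp\Big(i\sum_{j\in S}s_j\phi_j\Big),$$

where $Y_{S,s}$ depends only on $\omega$ and the other angles.

Suppose first that those angles are multiples of $\pi/4$. Then $\sqrt{2L}\,Y_{S,s}$ is a sum of two terms. Each is a unimodular constant times

$$\sum_ta(t)(-1)^{v\cdot t}\,i^{\sum_{j\in J}t_j}$$

for some $v$ and $J$, where $t$ ranges over the indices with prescribed digits on $S$. The identity

$$i^{\sum_{j\in J}t_j}=\chi_J(t)\Big(\frac{1+i}2+\frac{1-i}2(-1)^{\sum_{j\in J}t_j}\Big)$$

bounds each term by $\sqrt2\,U2^{(m-|S|)/2}$. Hence $|Y_{S,s}|\le2U2^{-|S|/2}$ on this grid.

Both $|Y_{S,s}|^2$ and $|Y_{S,s}|^{2q}$ have degree at most 6 in each angle, so their means equal their averages over the eight-point grid. As $\sum_s\mathbb E|Y_{S,s}|^2=1$, we obtain

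$$\sum_s\mathbb E|Y_{S,s}|^{2q}\le(2U)^{2q-2}p^{|S|}.\tag{7}$$

Now expand $g(Y)$ in a Fourier series in $\phi$. Give each frequency $f\in\{-q,\dots,q\}^m$ a mass equal to the squared modulus of its coefficient, averaged over $\omega$. This defines a measure $\nu$ of total mass $\mathbb Eg(Y)^2$. Let $E(f)=\{j:|f_j|=q\}$.

A frequency with $S\subseteq E(f)$ can only come from $Y^q$, with the same $s$ in all $q$ factors. Therefore

$$\nu\{S\subseteq E\}=\sum_s\mathbb E|Y_{S,s}|^{2q}.\tag{8}$$

For $S=\{j\}$, we have $Y=2\operatorname{Re}(Y_{S,+1}e^{i\phi_j})$, so (8) equals $2\binom{2q}q^{-1}\mathbb EY^{2q}$. Averaging over $j$ gives

$$2\binom{2q}q^{-1}\mathbb EY^{2q}=\int\frac{|E|}m\,d\nu\le\beta\,\mathbb Eg(Y)^2+\nu\{|E|\ge\beta m\}.$$

To bound the last term, multiply (8) by $\lambda^{|S|}$, sum over nonempty $S$, and use (7). For $\lambda>0$, this yields

$$\big((1+\lambda)^{\beta m}-1\big)\,\nu\{|E|\ge\beta m\}\le(2U)^{2q-2}(1+\lambda p)^m.$$

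Choose $1+\lambda=\beta(1-p)/(p(1-\beta))$. Then $(1+\lambda p)/(1+\lambda)^\beta=2^{-\mathrm{KL}(\beta,p)}$, so the last term tends to zero. □

*Proof of Theorem 1(a).* We will choose $\alpha\in(1/2,1)$, $\beta\in(1/4,1)$ and $\gamma>0$ with

$$2\gamma<\mathrm{KL}(\alpha,1/2),\qquad4\gamma<\mathrm{KL}(\beta,1/4).\tag{9}$$

By Lemma 1, it suffices to show that $\mu(\mathbf a;\mathbf C_L)\le\mu_0$ implies $U(\mathbf a)>2^{\gamma m}$ for large $m$.

Suppose this fails for infinitely many $m$. The variables $X$ are uniformly bounded, so along a subsequence $\mathbb EX^4\to\kappa_4$ and $\mathbb EX^6\to\kappa_6$. Apply Lemmas 2 and 3 with $g(x)=x^2-1$ and with $g(x)=x^3-\kappa_4x$. In the limit,

$$\kappa_4/3\le\alpha(\kappa_4-1),\qquad\kappa_6/10\le\beta(\kappa_6-\kappa_4^2).$$

Thus $\kappa_4\ge A$ and $\kappa_6\ge B\kappa_4^2$, where

$$A=\frac{3\alpha}{3\alpha-1},\qquad B=\frac{10\beta}{10\beta-1}.$$

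The event $k=0$ has probability $1/(2L)$. So for every fixed real $b$,

$$\mathbb E(\mu_0^2-X^2)(X^2-b)^2\ge-o(1).$$

It follows that the convex quadratic

$$P(x)=Bx^2-2bx+b^2-\mu_0^2(x-2b+b^2)$$

satisfies $P(\kappa_4)\le0$. This is a contradiction whenever $P(A)>0$ and $P'(A)>0$.

At the limiting values $(\alpha,\beta)=(1/2,1/4)$, we have $A=3$ and $B=5/3$. Take $b=3-\sqrt6$, so that $b^2=6b-3$. Then

$$P(3)=12-4b\mu_0^2,\qquad P'(3)=10-2b-\mu_0^2.$$

Both are positive when $\mu_0^2<3/b=3+\sqrt6$. By continuity, $P(A)$ and $P'(A)$ remain positive for slightly larger $\alpha$ and $\beta$. We then choose $\gamma$ by (9).

For $\mu_0=2$, take $\alpha=0.55$, $\beta=0.31$ and $b=1/2$. Then $A=33/13$ and $P(x)=\frac{31}{21}x^2-5x+\frac{13}4$, so $P(A)>0.06$ and $P'(A)>2$. The two divergences in (9) exceed $0.0072$ and $0.0131$, so $\gamma=0.0032$ is admissible. Finally, $0.0032\lfloor n/3\rfloor\ge n/1000$ for large $n$. □

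For (b), we show that masks with bounded DCT coherence have a net small enough to fit into (4).

*Proof of Theorem 1(b).* Let $\mathbf v$ be the random unit vector $v(t)=(-1)^{w\cdot t}\mathbf C_L(k,t)$, with $w$ and $k$ uniform in $\{0,\dots,L-1\}$. Then $L\,\mathbb E\mathbf v\mathbf v^T=\mathbf I$. Define

$$\mathcal K=\{\mathbf a\in\mathbb R^L:|\langle\mathbf a,\mathbf v\rangle|\le1\text{ for all }w,k\}.$$

Its elements have norm at most $\sqrt L$.

Fix a value $\mathbf v'$ of $\mathbf v$, and apply Lemma 2 to the mask $\sqrt L\,\mathbf v'$. Its entries have modulus at most $\sqrt2$. For $q=2$, at most $16\cdot6^m$ tuples satisfy (6). Hence

$$L^2\,\mathbb E_{\mathbf v}\langle\mathbf v,\mathbf v'\rangle^4\le\mathbb EX^4\le16(3/2)^m.\tag{10}$$

Let $Z$ be standard normal with density $\varphi$. Put $\tau=\sqrt{m/2}$ and

$$f(x)=\frac{\operatorname{sign}(x)\mathbf 1_{|x|>\tau}}{2\varphi(\tau)},\qquad f_0(x)=f(x)-x.$$

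Then $\mathbb EZf(Z)=1$. The bound $\mathbb P(|Z|>\tau)\le2\varphi(\tau)/\tau$ gives $\mathbb E|f(Z)|\le1/\tau$, and $\mathbb Ef(Z)^2\le e^{m/4}$ for $m\ge4$.

The function $f_0$ is odd and orthogonal to $x$, so its Hermite expansion starts at degree at least 3. For jointly Gaussian standard normals $Z,Z'$ with correlation $\theta$, it follows that

$$|\mathbb Ef_0(Z)f_0(Z')|\le|\theta|^3e^{m/4}.$$

Decompose a standard Gaussian vector as

$$\mathbf g=L\,\mathbb E_{\mathbf v}f(\langle\mathbf g,\mathbf v\rangle)\mathbf v-\mathbf e,\qquad\mathbf e=L\,\mathbb E_{\mathbf v}f_0(\langle\mathbf g,\mathbf v\rangle)\mathbf v.$$

By (10), $\mathbb E\|\mathbf e\|^2\le16(3/2)^me^{m/4}\le16L(0.97)^m$. Therefore

$$\mathbb E\sup_{\mathbf a\in\mathcal K}\langle\mathbf g,\mathbf a\rangle\le\frac L\tau+4L(0.97)^{m/2}=\mathcal O(L/\sqrt m).$$

By Sudakov's inequality, $\mathcal K$ has a net of radius $\sqrt L/(2\mu_0)$ with $\exp(\mathcal O(\mu_0^2L/m))$ points. Let $L$ be the largest power of two not exceeding $c_1n\log n/\mu_0^2$, where $c_1$ is a small absolute constant. For large $n$, we have $m\ge\log_2n$, and the net has at most $2^{n/2}\le2^h$ points.

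For each nonzero net point $\mathbf b$, choose a $\mathbf B_\ell$ having $\mathbf b/\|\mathbf b\|$ as a row. The mask $\mathbf a$ of Lemma 1 lies in $\mu_0\mathcal K$, so some net point satisfies $\|\mathbf a-\mu_0\mathbf b\|\le\|\mathbf a\|/2$. The angle between $\mathbf a$ and $\mathbf b$ is then at most $\pi/6$. Hence $\mu(\mathbf d;\mathbf\Psi)\ge\sqrt{3L}/2$, which is the stated bound. □

Part (c) adapts the complex-analytic proof of Bernstein's inequality for functions of exponential type.

*Proof of Theorem 1(c).* Let $\mathbf a$ be a mask of length $2^m$ with $\rho(\mathbf a)\le\rho_0$, and assume that $y=\sqrt m/(8\rho_0)\ge1$. Consider the multilinear form

$$p(\mathbf x_0,\dots,\mathbf x_{m-1})=\sum_ta(t)\prod_jx_j(t_j),\qquad\mathbf x_j\in\mathbb C^2.$$

Let $V$ be the maximum of $|p|$ over unit vectors. We claim that $V>e^{y^2}$.

For unimodular $z_j$, put $\mathbf x_j^\pm=(1,\pm z_j)/\sqrt2$. Let $p_j$ be the value of $p$ with $\mathbf x_j^-$ in position $j$ and the vectors $\mathbf x^+$ elsewhere. The mean of $|p_j|^2$ over all $z$ is 1, so we can fix $z$ with $\sum_j|p_j|^2\ge m$. Taking real or imaginary parts gives a real unit vector $\xi$ with $|\sum_j\xi_jp_j|\ge\sqrt{m/2}$. The entire function

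$$G(\lambda)=e^{-\lambda^2/2}\,p\big((\mathbf x_j^++i\lambda\xi_j\mathbf x_j^-)_j\big)$$

therefore has $|G'(0)|\ge\sqrt{m/2}$.

The $j$-th argument of $p$ has squared norm $1+|\lambda|^2\xi_j^2$, so $|G(\lambda)|\le Ve^{(\operatorname{Im}\lambda)^2}$. For real $\lambda$, its two coordinates have equal modulus, so $|G(\lambda)|\le\rho_0$.

If $V\le e^{y^2}$, the three-lines theorem gives $|G(\lambda)|\le\rho_0e^{2y|\operatorname{Im}\lambda|}$ for $|\operatorname{Im}\lambda|\le y$. Cauchy's estimate on the circle of radius $1/(2y)$ then gives

$$|G'(0)|\le2ey\rho_0=\frac e4\sqrt m<\sqrt{m/2}.$$

This contradiction proves the claim.

Put $\delta=1/(128\rho_0^2)$, so that $y^2=2\delta m$. Take a $(\delta/2)$-net $\mathcal N$ of the unit sphere of $\mathbb C^2$ with $|\mathcal N|\le(1+4/\delta)^4$. Every linear functional attains at least $1-\delta/2\ge e^{-\delta}$ times its norm on $\mathcal N$. Replacing the arguments of $p$ one at a time, we find a point of $\mathcal N^m$ at which $|p|\ge e^{\delta m}$.

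Form the Kronecker products of $m$ vectors from $\mathcal N$, and use their normalized nonzero real and imaginary parts as rows of the matrices $\mathbf B_\ell$. At most $2|\mathcal N|^m$ matrices are needed, so we may take $m=\lfloor(n-1)/(1+\log_2|\mathcal N|)\rfloor$. For such a product $\mathbf x$ and the mask $\mathbf a$ of Lemma 1,

$$|p|^2=\langle\mathbf a,\operatorname{Re}\mathbf x\rangle^2+\langle\mathbf a,\operatorname{Im}\mathbf x\rangle^2\le\mu^2(\mathbf d;\mathbf\Psi).$$

Thus $\mu(\mathbf d;\mathbf\Psi)\ge e^{\delta m}$, which proves (c). □

**Connections with existing work.** The papers [1, 7] give upper bounds for particular transforms, while [2, 3] give (2). The matrices (5) are a real version of the $\{I,H,N\}^m$ transforms studied in [8, 9]. Parker and Rijmen [8] showed that an independent set in the graph of a quadratic Boolean function produces a large spectral peak. Danielsen and Parker [9] noted that the Golay path function is good for $\{H,N\}^m$ but poor for $\{I,H,N\}^m$. Theorem 1 derives a similar conflict from the coherence bound alone, with no algebraic assumption on the mask. We know of no earlier result of this kind. The last step of Lemma 3 is the generalized Chernoff argument, for which see [10].

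## 4. EXAMPLES

Two families of masks show how much universality can be recovered. Table 1 compares them with Theorem 1.

**Table 1.** Bounds on $\max_{\mathbf\Psi}\min_{\mathbf d}\mu(\mathbf d;\mathbf\Psi)$ for large $N$. The entries $N^\varepsilon$ require $\mu_0$ or $\rho_0$ to be large in terms of $\varepsilon$.

| Masks allowed | Lower bound | Upper bound |
|---|---|---|
| Standard Golay | $(N/2)^{1/4}$ | $N^{1/4+o(1)}$ |
| $\mu(\mathbf d;\mathbf C_N)\le2$ | $N^{1/1000}$ | $N^{1/4+o(1)}$ |
| $\rho(\mathbf d)\le\rho_0$ | $N^{c/(\rho_0^2\log(2\rho_0))}$ | $N^\varepsilon$ |
| $\mu(\mathbf d;\mathbf C_N)\le\mu_0$ | $(c/\mu_0)\sqrt{\log N\log\log N}$ | $N^\varepsilon$ |

### 4.1. The Best Golay Sequence

**Theorem 2.** *(a) There is an explicit orthonormal transform $\mathbf\Psi$, of cost $\mathcal O(N\log N)$, such that every standard Golay sequence satisfies $\mu(\mathbf d;\mathbf\Psi)\ge(N/2)^{1/4}$. Moreover, for each such sequence and $\mathbf T=\mathbf W$, some basis vector $\boldsymbol\psi$ satisfies $\mathbb P(\mathbf\Phi\boldsymbol\psi\ne0)\le M\sqrt{2/N}$.*

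*(b) Let $n$ be large and $r=\lfloor\frac13\log_2n\rfloor$. Let $\mathbf T\in\{\mathbf F,\mathbf W\}$ and let $\mathbf\Psi$ be orthonormal. For all but a fraction $1/N$ of the permutations $\pi$, every sequence (3) with that permutation satisfies*

$$\mu(\mathbf{TD\Psi}^T)\le2N^{1/4+2/r}.$$

By (a), $o(\sqrt N)$ Hadamard measurements miss some 1-sparse signal with probability tending to one, whichever standard Golay sequence is selected.

*Proof of (a).* We build one basis in which the independent-set observation of [8] applies to every $\pi$. Define

$$\mathbf\Psi(b,t)=\prod_{j=0}^{n-1}\mathbf H_2^{\,b_{j-1}}(b_j,t_j),\qquad b_{-1}=0,\quad\mathbf H_2^0=\mathbf I_2.$$

Two distinct rows are orthogonal in the first digit at which their labels differ, so $\mathbf\Psi$ is orthonormal. It is applied in $n$ butterfly stages, each controlled by the preceding output digit.

Split the path $\pi(0),\dots,\pi(n-1)$ into its two alternating classes, and let $S$ be the class not containing digit 0. Then $|S|\ge(n-1)/2$. Choose $b$ so that $b_{j-1}=1$ exactly when $j\in S$, and let $\boldsymbol\psi$ be that row.

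The support of $\boldsymbol\psi$ consists of the indices with $t_j=b_j$ for all $j\notin S$. No quadratic term in (3) has both its variables in $S$. On this support, $d(t)\psi(t)$ is therefore $\pm2^{-|S|/2}$ times a Walsh function. Hence $\mathbf{WD}\boldsymbol\psi$ has modulus $2^{|S|/2}$ on a fraction $2^{-|S|}$ of its entries and vanishes elsewhere. Both claims follow. □

The correlation of two Golay sequences is controlled by a binary rank, a fact also used by Yu [11]. Let $\mathbf\Gamma_\pi$ be the adjacency matrix of the path $\pi$, and let $\Delta(\pi,\pi')$ be the nullity of $\mathbf\Gamma_\pi+\mathbf\Gamma_{\pi'}$ over $\mathbb F_2$. For sequences $\mathbf d,\mathbf d'$ with these permutations, squaring the quadratic character sum gives

$$|\langle\mathbf d,\mathbf d'\rangle|^2\le N2^{\Delta(\pi,\pi')}.\tag{11}$$

We bound the exponential moments of $\Delta$ by the method of types.

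**Lemma 4.** *For independent uniform permutations and every integer $r\ge1$,*

$$\mathbb E\,2^{r\Delta}\le2^r(n+1)^{3\cdot4^r}.$$

*Proof.* The number of $x\in(\mathbb F_2^r)^n$ with $\mathbf\Gamma_\pi x=\mathbf\Gamma_{\pi'}x$ is $2^{r\Delta}$. Hence

$$\mathbb E\,2^{r\Delta}=\sum_{x,y}\mathbb P(\mathbf\Gamma_\pi x=y)^2.$$

The *type* of $(x,y)$ is the histogram of its symbols $(x_j,y_j)$. There are at most $H=(n+1)^{4^r}$ types. Let $n_\tau$ count the pairs of type $\tau$, and let $a_\tau$ count those that also satisfy

$$y_j=x_{j-1}+x_{j+1}\quad(0\le j<n),\qquad x_{-1}=x_n=0.$$

A random reordering of $(x,y)$ is uniform in its type. The expectation therefore equals $\sum_\tau a_\tau^2/n_\tau$.

Split $\tau$ into its histograms $\tau_0$ and $\tau_1$ on the even and odd positions, and let $n_{\tau_0},n_{\tau_1}$ count their arrangements. A solution is determined by its symbols at the even positions. It is also determined by $x_0$ and its symbols at the odd positions. So the number of solutions with this split is at most

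$$\min(n_{\tau_0},2^rn_{\tau_1})\le\sqrt{2^rn_{\tau_0}n_{\tau_1}}\le\sqrt{2^rn_\tau}.$$

There are at most $H$ splits, so $a_\tau^2/n_\tau\le2^rH^2$. Summing over $\tau$ proves the lemma. □

*Proof of Theorem 2(b).* Since $4^r\le n^{2/3}$, Lemma 4 gives $\mathbb E2^{r\Delta}\le N$ for large $n$. By Markov's inequality,

$$\mathbb P(\Delta>8n/r)\le N^{-7}.$$

Fix a unit vector $\mathbf x\in\mathbb C^N$ and put $\theta=2N^{1/4+2/r}$. Let $\Pi$ be the set of permutations for which some sequence $\mathbf d_\pi$ of the form (3) has $|\langle\mathbf d_\pi,\mathbf x\rangle|\ge\theta$.

Suppose that $\Pi$ has density at least $N^{-3}$. Multiply each $\mathbf d_\pi$ by a phase making this inner product positive, and average over $\Pi$. The Cauchy–Schwarz inequality and (11) give

$$\theta^2\le\mathbb E_{\pi,\pi'\in\Pi}|\langle\mathbf d_\pi,\mathbf d_{\pi'}\rangle|\le N^{1/2+4/r}+N\cdot\frac{N^{-7}}{N^{-6}}<\theta^2,$$

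a contradiction. Thus $\Pi$ has density less than $N^{-3}$. Now take a union bound over the $N^2$ entrywise products of a row of $\mathbf T$ and a row of $\mathbf\Psi$. □

### 4.2. Masks with a Larger Constant

We next randomize the complementary-set construction of Parker and Tellambura [12]. The construction and its peak bound are theirs; we add the estimate for an arbitrary basis.

Fix an integer $r\ge2$. Split the digits of $t$, from the lowest upwards, into $k=\lceil n/r\rceil$ groups $t^{[1]},\dots,t^{[k]}\in\mathbb F_2^r$, padding the last group with zeros. Put

$$d(t)=\prod_{l=1}^k\eta_l(t^{[l]})\prod_{l=1}^{k-1}(-1)^{t^{[l]}\cdot t^{[l+1]}},\tag{12}$$

where the $k2^r$ values $\eta_l(x)$ are independent uniform signs.

**Theorem 3.** *Let $\mathbf T\in\{\mathbf F,\mathbf W\}$. Every mask (12) has $\rho(\mathbf d)\le2^{r/2}$, and gives coherence at most $2^{(r+1)/2}$ with the DCT, every dyadic block DCT and the Haar transform. For each fixed orthonormal $\mathbf\Psi$, with probability at least $1-1/N$,*

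$$\mu(\mathbf{TD\Psi}^T)\le\sqrt r\,N^{(6+\log_2r)/(2r)}.$$

*Proof.* Fix unimodular $z_j$, and let $z^{[l]}(x)$ be the monomial with exponent $x$ in the variables of group $l$. Define

$$v_1(x)=\eta_1(x)z^{[1]}(x),\qquad v_{l+1}(x)=\eta_{l+1}(x)z^{[l+1]}(x)\sum_{x'}(-1)^{x\cdot x'}v_l(x').$$

Parseval's identity gives $\|\mathbf v_l\|^2=2^{rl}$.

Let $I$ be a dyadic interval of length $2^{(l-1)r+r'}$, where $1\le l\le k$ and $0\le r'\le r$. The sum of $d(t)\prod_jz_j^{t_j}$ over $I$ is a combination of $2^{r'}$ entries of $\mathbf v_l$ with unimodular coefficients. By the Cauchy–Schwarz inequality,

$$\Big|\sum_{t\in I}d(t)\prod_jz_j^{t_j}\Big|\le\sqrt{2^r|I|}.$$

This gives the bounds for $\rho$ and for the Haar transform. Writing each cosine as an average of two exponentials gives the DCT bounds.

Each entry of $\mathbf{TD\Psi}^T$ is a polynomial of degree $k$ in the signs $\eta_l(x)$. Distinct $t$ give distinct monomials, so its $L^2$ norm is 1. By the inequalities of Bonami and Markov, its modulus exceeds $N^{3/r}r^{k/2}$ with probability at most $N^{-3}$. A union bound and $k\le n/r+1$ complete the proof. □

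## 5. CONCLUSIONS

For Hadamard imaging with real diagonal masks, constant DCT coherence excludes the universal bound (2). At the Golay constant 2, the loss is polynomial. For standard Golay sequences its exact exponent is $1/4$, while larger constants allow arbitrarily small exponents.

Theorem 1 is asymptotic and concerns coherence; we prove a failure of recovery only for standard Golay masks. Our lower bounds do not cover Fourier sampling or complex masks. It remains open whether every constant DCT bound forces a polynomial loss, and whether a mask with DCT coherence 2 can beat the exponent $1/4$.
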